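# Semi-parametric Bayesian inference with a discontinuous orthogonal score: lower bounds for the plug-in posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

Sabbagh and Stephens (2026) showed, for a family of linear scores and under a Donsker condition, that plugging in a consistent nuisance estimate leaves the shape of the Bayesian bootstrap posterior asymptotically unchanged. We ask how far this extends. For smooth monotone scalar scores and uniformly consistent estimates, no complexity condition is needed. The median score behaves differently. We study it without sample splitting, in a randomized experiment with Gaussian errors and uniform covariates in dimension $d$, where it is unbiased at every nuisance value. Suppose the posterior is to keep its shape for all uniformly consistent estimates in a compact convex nuisance space. Then the empirical process of the score can grow at most like $\log^2n$, and a Hölder ball of smoothness $s$ qualifies if and only if $s>d$.

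Our main lower bound concerns median regression with an arbitrary convex penalty that depends only on the covariates. Suppose its nuisance fit is unique and bounded, with error $o(n^{-s/(2d)})$ uniformly over a Hölder ball. Then the frequentist estimator has the oracle normal limit. Yet, at some fixed nuisance function and along a subsequence, the posterior has an atom of limiting mass at least $1/2$, and equal-tailed credible intervals of any fixed level have limiting coverage below $0.71$. This includes minimax-rate fits when $s<d/2$, and for such $s$ the rate threshold is sharp up to a logarithmic factor.

## 1 Introduction

Let a scalar parameter $\theta_0$ and a nuisance function $h_0$ satisfy
$$
E\{m(O;\theta_0,h_0)\}=0 .
$$
In the two-step Bayesian bootstrap, an estimate $\hat h$ is computed once from the whole sample. Posterior draws $\hat\theta_{n,BB}$ then solve
$$
\sum_{i=1}^n w_{in}\,m(O_i;\theta,\hat h)=0,\qquad (w_{1n},\ldots,w_{nn})\sim\mathrm{Dir}(1,\ldots,1),
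$$
and equal weights give a frequentist estimator $\hat\theta_n$.

Sabbagh and Stephens (2026) establish a duality between the two. Under Neyman orthogonality, a Donsker condition and a rate condition, the sampling law of $\sqrt n(\hat\theta_n-\theta_0)$ and the posterior law of $\sqrt n(\hat\theta_{n,BB}-\hat\theta_n)$ have the same normal limit. Their supplement extends this to non-differentiable scores. Their Theorem 3 adds that, for scores of the form $\theta-B(O;h)$, the posterior half needs only the Donsker condition and consistency of $\hat h$. This suggests that the posterior is the more robust of the two objects.

Other work on the bootstrap with an estimated nuisance gives sufficient conditions. These are based on entropy (Chen et al., 2003; Cheng and Huang, 2010) or on cross-fitting (Lin and Han, 2026); see also Javurek et al. (2026) for generalized posteriors. Giné and Zinn (1990) showed that the Donsker property is necessary for bootstrapping a whole empirical process. Their converse does not apply here, because one function $\hat h$ is held fixed across all draws. Indeed, Section 2.2 shows that for smooth monotone scores the Donsker condition can be dropped.

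Our lower bounds concern the median score in the Gaussian experiment of Section 2.3, where orthogonality holds exactly. Section 3 shows that over compact convex nuisance spaces the Donsker condition can be weakened by at most logarithmic factors, and it finds the exact Hölder threshold. The counterexamples there are built using the true distribution. Section 4 treats a standard method, median regression with a convex penalty. Under the conditions stated in the abstract, the frequentist half of the duality holds and the posterior half fails.

The failure is caused by residuals that are exactly zero. An unpenalized quantile regression on $k$ regressors has a solution that interpolates $k$ observations (Koenker and Bassett, 1978). For penalized fits, the number of interpolated points is used as a measure of degrees of freedom (Koenker et al., 1994; Li et al., 2007). Bai et al. (2021) study a related coverage bias of prediction intervals. Our main technical step is a lower bound on the number of interpolated points, in probability, that follows from the accuracy of the fit and does not depend on the form of the convex penalty.

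## 2 Plug-in Posteriors for Targeted Parameters

### 2.1 Notation

The observations $O_1,\ldots,O_n$ are i.i.d. with law $P$ and empirical law $P_n$, and each contains a covariate $X_i$. The weights are independent of the data. All scores are non-decreasing and right-continuous in $\theta$. A solution of an estimating equation means the smallest $\theta$ at which its left side is non-negative. We write $\Pi_n$ for the law of $\hat\theta_{n,BB}$ given the data, and
$$
\Sigma=M^{-2}E\{m(O;\theta_0,h_0)^2\},\qquad M=\partial_\theta E\{m(O;\theta,h_0)\}\big|_{\theta=\theta_0}.
$$

The standard normal density and distribution function are $\varphi$ and $\Phi$. For vectors, $|\cdot|$ and $|\cdot|_1$ are the Euclidean and $\ell_1$ norms. For functions, $\|g\|_n^2=n^{-1}\sum_i g(X_i)^2$, and $\|g\|_s$ is the Hölder norm on $[0,1]^d$ of van der Vaart and Wellner (1996, Section 2.7.1). Covering numbers in the supremum norm are written $\mathcal C(\epsilon,\mathcal H)$. For a Hölder ball, $\log\mathcal C(\epsilon,\mathcal H)=O(\epsilon^{-d/s})$ by their Theorem 2.7.1. Positive constants $c,C$ may change from line to line.

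**Definition 1.** The posterior is *stable* if the conditional law of $\sqrt n(\hat\theta_{n,BB}-\hat\theta_n)$ converges weakly to $\mathcal N(0,\Sigma)$ in probability. It is *stable over* $\mathcal H$ if this holds for every measurable function $\hat h$ of the data that takes values in $\mathcal H$ and satisfies $\|\hat h-h_0\|_\infty=o_P(1)$.

### 2.2 Smooth Scores

**Proposition 1.** *Let the score have the form $m\{o;\theta,h(x)\}$ with $h(x)\in\mathbb R^q$. Let it be locally absolutely continuous in $\theta$, with derivative $\dot m$. Suppose that:*

1. *for almost every $o$, both $m(o;\cdot,\cdot)$ and $\dot m(o;\cdot,\cdot)$ are continuous at $\{\theta_0,h_0(x)\}$;*
2. *the suprema of $m^2$ and $|\dot m|$ over a ball of fixed radius about this point are integrable;*
3. *$M>0$ and $\Sigma>0$.*

*If $\max_i|\hat h(X_i)-h_0(X_i)|=o_P(1)$, then the posterior is stable.*

The elementary proof is in the Supplementary Material. It uses no orthogonality, no rate and no restriction on the nuisance space.

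### 2.3 The Median Score

In the rest of the paper $O=(X,Z,Y)$ and
$$
Y=\theta_0Z+h_0(X)+U. \tag{1}
$$
Here $X$ is uniform on $[0,1]^d$, the treatment $Z$ is uniform on $\{-1,1\}$, and $U\sim\mathcal N(0,1)$. The three are independent. We use the score of median regression,
$$
m(O;\theta,h)=1\big[Z\{Y-h(X)\}\le\theta\big]-\tfrac12 . \tag{2}
$$
By symmetry of $Z$, we have $E\{m(O;\theta_0,h)\}=0$ for every $h$. Thus the score is Neyman orthogonal and its nuisance bias is zero. Also $M=\varphi(0)$ and $\Sigma=\pi/2$.

Put $R_i=Z_i\{Y_i-\hat h(X_i)\}$ and $N(\theta)=\#\{i:R_i\le\theta\}$. Then $\hat\theta_n$ is the order statistic $R_{(\lceil n/2\rceil)}$. The following form of the posterior is classical (Rubin, 1981; Chamberlain and Imbens, 2003).

**Lemma 1.** *Uniformly in $\theta$ and in the data,*
$$
\Pi_n(-\infty,\theta]=P\{\mathrm{Bin}(n-1,\tfrac12)\le N(\theta)-1\}=\Phi\Big\{\frac{2N(\theta)-n}{\sqrt n}\Big\}+O(n^{-1/2}).
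$$

*Proof.* The total weight of $N$ observations is distributed as the $N$th smallest of $n-1$ uniform variables. It is at least $1/2$ when fewer than $N$ of these fall below $1/2$. The second equality is the Berry–Esseen bound. ∎

## 3 Assumptions on the Nuisance Space

### 3.1 Motivation

By Lemma 1, the posterior is determined by the roughly $\sqrt n$ residuals nearest to their median. Two questions arise.

1. How small must the nuisance space be to prevent $\hat h$ from rearranging these residuals?
2. Can they be rearranged while $\hat\theta_n$ remains well behaved?

The scale $\sqrt n$ also appears in the Donsker criterion for classes of sets (Giné and Zinn, 1984). Subgraphs of Hölder functions cease to be Donsker at $s=d$ (Dudley, 1982), and Arias-Castro et al. (2005) count the random points that a Hölder curve can interpolate. The results below draw on these ideas.

### 3.2 Asymptotic Properties

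**Lemma 2.** *The posterior is stable under either of the following conditions.*

1. *$\hat h\in\mathcal H_n$, $\|\hat h-h_0\|_n=o_P(1)$, and $\log\mathcal C(\epsilon n^{-1/2},\mathcal H_n)=o(\sqrt n)$ for each $\epsilon>0$.*
2. *$\hat h\in\mathcal H$, $\|\hat h-h_0\|_\infty=o_P(1)$, and $\{m(\cdot;\theta,h):|\theta-\theta_0|\le1,\ h\in\mathcal H\}$ is Donsker.*

Proofs omitted from the main text are in the Supplementary Material. For a compact set $\mathcal K$ of continuous functions, define
$$
I_n(\mathcal K)=\max_{k\in\mathcal K}\#\{i\le n:U_i=k(X_i)\}.
$$

**Lemma 3.** *Suppose that the posterior is stable over $\mathcal H$. If $\mathcal K_n\subset\mathcal H-h_0$ are non-empty compact sets of continuous functions with $\sup_{k\in\mathcal K_n}\|k\|_\infty\to0$, then $I_n(\mathcal K_n)=o_P(\sqrt n)$.*

*Proof.* Let $\hat k$ attain $D=I_n(\mathcal K_n)$. By compactness it can be chosen as a measurable function of $(X_i,U_i)_{i\le n}$. Take $\hat h=h_0+\hat k$, so that $R_i-\theta_0=Z_i\{U_i-\hat k(X_i)\}$.

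Exactly $D$ of these values are zero. Given $(X_i,U_i)_{i\le n}$, the others have independent fair signs. By Lemma 1,
$$
\Pi_n\{\theta_0\}=\Phi(\zeta_n+D/\sqrt n)-\Phi(\zeta_n-D/\sqrt n)+o(1),\qquad \zeta_n=O_P(1).
$$
The largest atom of a stable posterior tends to zero in probability. Hence $D/\sqrt n=o_P(1)$. ∎

**Theorem 1.** *Consider model (1) and score (2).*

1. *Let $\mathcal H$ be a compact convex subset of $C([0,1]^d)$ containing $h_0$. If the posterior is stable over $\mathcal H$, then*
$$
E\sup_{h\in\mathcal H}\big|\sqrt n\,(P_n-P)\,m(\cdot;\theta_0,h)\big|=O(\log^2n).
$$
2. *Let $\|h_0\|_s<R$. The posterior is stable over $\{h:\|h\|_s\le R\}$ if and only if $s>d$.*

For a Donsker class of scores the expectation in part 1 is bounded. So this hypothesis, which is unnecessary for smooth scores, is necessary for the median score up to a factor $\log^2n$. Below the threshold in part 2, the only constraint on the limiting posterior is that zero be a median.

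**Theorem 2.** *In model (1) with score (2), let $s<d$, and let $Q$ be any law on $\mathbb R$ having zero as a median. There is a function $\hat h$ of the data and of $h_0$ with the following properties.*

1. *$\|\hat h-h_0\|_\infty\le2n^{-1/2}\log n$ and $\|\hat h-h_0\|_s\to0$.*
2. *With probability tending to one, $\hat\theta_n$ equals the estimator that uses $h_0$.*
3. *The conditional law of $\sqrt n(\hat\theta_{n,BB}-\hat\theta_n)$ converges weakly to $Q$ in probability.*

## 4 Penalized Median Regression

### 4.1 Problem formulation and assumptions

We now fit the nuisance by minimizing
$$
\sum_{i=1}^n|Y_i-\theta Z_i-v_i|+J_n(v)\qquad\text{over }(\theta,v)\in\mathbb R\times\mathbb R^n, \tag{3}
$$
and we set $\hat h(X_i)=\hat v_i$. The form (3) includes series, spline, kernel, lasso, total variation and shape-constrained median regression. Given $\hat v$, the minimizing values of $\theta$ are the medians of the $R_i$, and $\hat\theta_n$ is one of them.

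**Assumption 1.** The penalty $J_n:\mathbb R^n\to[0,\infty]$ is closed, convex and not identically infinite. It depends on the data only through $X_1,\ldots,X_n$.

**Assumption 2.** There are $B<\infty$ and positive numbers $r_n\to0$ such that, with probability tending to one uniformly over $\|h_0\|_s\le1$, a minimizer of (3) exists, its component $\hat v$ is unique, and every minimizer $(\theta,\hat v)$ satisfies
$$
\max_i|\hat v_i|\le B,\qquad |\theta-\theta_0|+\|\hat h-h_0\|_n\le r_n .
$$

Uniqueness holds whenever $J_n$ is strictly convex. Problem (3) is equivariant under shifts of $\theta_0$, so we take $\theta_0=0$ in the proofs of this section.

### 4.2 Asymptotic Properties

We reach the main theorem through three lemmas. The first shows that the frequentist half of the duality needs no rate or entropy condition. Its proof inverts a randomization statistic, in the manner of Hodges and Lehmann (1963) and Rosenbaum (2002).

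**Lemma 4.** *Under Assumptions 1 and 2, for $\|h_0\|_s\le1$ and any measurable choice $\theta^*$ of minimizer in (3), the law of $\sqrt n(\theta^*-\theta_0)$ converges to $\mathcal N(0,\pi/2)$.*

The second lemma bounds the variability of a convex fit by its number of near-zero residuals. Let $\rho_\lambda$ be the Huber function with $\rho_\lambda(0)=0$ and $\rho_\lambda'(r)=\max\{-1,\min(1,r/\lambda)\}$.

**Lemma 5.** *Let $J$ be closed and convex, with non-empty domain contained in $[-B,B]^n$. Let $f_0\in[-B,B]^n$ and $0<\lambda\le1$. Define*
$$
f(y)=\arg\min_{f}\Big\{\sum_i\rho_\lambda(y_i-f_i)+J(f)+\frac\lambda2|f|^2\Big\},\qquad D(y)=\#\{i:|y_i-f_i(y)|\le\lambda\}.
$$
*If $Y$ and $Y'$ are independent $\mathcal N(f_0,\mathrm{Id}_n)$ vectors, then*
$$
|f(Y)-f(Y')|^2\le C\{D(Y)+D(Y')\}+\xi,\qquad E\xi^2\le Cn,
$$
*where $C$ depends only on $B$.*

The third lemma shows that an accurate estimator must be variable. Bounds of this kind on the variance are given by Derumigny and Schmidt-Hieber (2023). We need one that holds in probability, and we obtain it from the identity behind the van Trees inequality (Gill and Levit, 1995).

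**Lemma 6.** *Let $K/\sqrt n\to\infty$ and $0<b\le1$. Let $e_1,\ldots,e_K\in\mathbb R^n$ be orthonormal, and let $c\le a_j^2K/(nb^2)\le C$ with $a_j>0$. Put*
$$
f_0=f_1+\sum_{j=1}^Ka_j\xi_je_j,\qquad Y=f_0+U,\qquad Y'=f_0+U'.
$$
*The $\xi_j$ have density $\cos^2(\pi x/2)$ on $[-1,1]$, the vectors $U,U'$ are standard normal, and all these are independent. If a map $f$ satisfies $|f(Y)-f_0|=o_P(b\sqrt n)$, then*
$$
|f(Y)-f(Y')|^2\ge K\{1-o_P(1)\}.
$$
*The objects $f,f_1,e_j,a_j$ may be random, provided that they are independent of $\{(\xi_j)_j,U,U'\}$.*

Fix a smooth function $\beta$, supported in $(0,1)^d$, with $0\le\beta\le1$ and $\beta=1$ on $[1/4,3/4]^d$. When $K$ is a $d$th power, let $\beta_1,\ldots,\beta_K$ be its rescaled copies on the regular partition of $[0,1]^d$ into $K$ cubes. Then
$$
\Big\|\sum_jx_j\beta_j\Big\|_s\le CK^{s/d}\max_j|x_j| . \tag{4}
$$

**Theorem 3.** *In model (1) with score (2), let Assumptions 1 and 2 hold with $r_n=o(n^{-s/(2d)})$. Then $\sqrt n(\hat\theta_n-\theta_0)$ converges in law to $\mathcal N(0,\Sigma)$ for every $h_0$ with $\|h_0\|_s\le1$. However, there are one such $h_0$ and a subsequence of sample sizes along which, for every $\theta_0$:*

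1. *the posterior has an atom of mass at least $1/2-o_P(1)$;*
2. *for each fixed level in $(0,1)$, the coverage of the equal-tailed credible interval has limit superior at most*
$$
\frac12+\frac1\pi\arctan\sqrt{\frac\pi2-1}<0.71 .
$$

*Proof.* The first assertion is Lemma 4. Let $\theta^*$ be the median of the $R_i$ that has the largest multiplicity, taking the smallest in case of equality. Call this multiplicity $D^*$.

*Step 1: a random nuisance function.* Choose $A_n\to\infty$ with $A_n\le\log n$, a $d$th power $K\asymp A_n\sqrt n$, and $b=K^{-s/d}/A_n$. If $A_n$ grows slowly enough, then $r_n=o(b)$. By (4), the function
$$
h^{(n)}=b\sum_{j\le K}\xi_{nj}\beta_j
$$
has Hölder norm at most $C/A_n$. Here the $\xi_{nj}$ are independent, with the density in Lemma 6. Choose a subsequence along which these bounds sum to at most one, and let $h_0$ be the sum of the corresponding $h^{(n)}$. Until the end of Step 3, $n$ runs along this subsequence and probabilities include the randomness of $h_0$.

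*Step 2: smoothing.* Write $Z$ and $Y$ for the data vectors, and put $f_0=\{h_0(X_i)\}_{i\le n}$. Define
$$
J(f)=\min\{J_n(v):f=\theta Z+v,\ |\theta|\le1,\ \max_i|v_i|\le B\}.
$$
This function is closed and convex, with domain in $[-B-1,B+1]^n$. The domain is empty only on an event of vanishing probability, on which we replace $J$ by the convex indicator of $\{0\}$. On the event in Assumption 2, the minimizers of $|Y-f|_1+J(f)$ are exactly the vectors $\theta Z+\hat v$ with $\theta$ a median of the $R_i$.

Let $f(Y)$ and $D(Y)$ be as in Lemma 5. As $\lambda\to0$ with the data fixed, every limit point of $f(Y)$ is one of these minimizers. A residual that is at most $\lambda$ along the convergent sequence is zero in the limit. We can therefore choose $\lambda=\lambda_n$ so small that, with probability tending to one,
$$
D(Y)\le D^*,\qquad |f(Y)-f_0|\le2\sqrt n\,r_n .
$$

*Step 3: counting ties.* Regard $\beta_j$ as the vector of its values at the $X_i$. These vectors are orthogonal. Since $n/K\gg\log n$, Chernoff's bound gives $cn/K\le|\beta_j|^2\le Cn/K$ for all $j$, with probability tending to one.

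Apply Lemma 6 with $e_j=\beta_j/|\beta_j|$, $a_j=b|\beta_j|$, and $f_1$ the vector of values of $h_0-h^{(n)}$. Lemma 5, applied given $h_0$ and the design, then yields
$$
C\{D(Y)+D(Y')\}\ge K\{1-o_P(1)\}-O_P(\sqrt n).
$$
The two counts are conditionally i.i.d. By Jensen's inequality, for a small constant $c$,
$$
P\{D(Y)<cK\}^2\le P\{D(Y)<cK,\ D(Y')<cK\}\to0 .
$$
Hence $P(D^*<cK)\to0$. By Fatou's lemma, there are a fixed $h_0$ and a further subsequence along which $D^*/\sqrt n\to\infty$ in probability. Fix them.

*Step 4: the atom.* The residuals equal to $\theta^*$ occupy ranks $a+1,\ldots,a+D^*$, where $a\le n/2\le a+D^*$. Thus either $a+D^*\ge n/2+D^*/2$, or $a\le n/2-D^*/2$. In both cases Lemma 1 gives $\Pi_n\{\theta^*\}\ge1/2-o_P(1)$. It also shows that, with probability tending to one, the credible interval lies in $(-\infty,\theta^*]$ in the first case and in $[\theta^*,\infty)$ in the second.

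*Step 5: coverage.* Put $\zeta=\langle Z,U\rangle/\sqrt n$ and $U^\perp=U-\zeta Z/\sqrt n$. The variable $\zeta$ is standard normal and independent of $(X,Z,U^\perp)$. By equivariance, the differences $R_i-\theta^*$ and the variable $c_n=\sqrt n\,\theta^*-\zeta$ depend only on $(X,Z,U^\perp)$. So does the case that occurs in Step 4. The conditional probability of covering $\theta_0=0$ is therefore at most $\Phi(|c_n|)+o_P(1)$.

By Lemma 4, independence and characteristic functions, $c_n$ converges in law to $\mathcal N(0,\sigma^2)$ with $\sigma^2=\pi/2-1$. Finally, $E\Phi(\sigma|G|)=1/2+\pi^{-1}\arctan\sigma$ for a standard normal $G$. ∎

### 4.3 Sharpness of the rate

Let $\mathcal S_k$ consist of the functions bounded by $2$ that are polynomials of degree at most $s$ on each cube of the regular partition into $k$ cubes. Put $J_n(v)=|v|^2/n$ if $v$ is the vector of values of a member of $\mathcal S_k$, and $J_n(v)=\infty$ otherwise.

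**Proposition 2.** *Let $k\to\infty$ and $k=o(n)$. This penalty satisfies Assumption 1, its fitted vector is unique and bounded, and uniformly over $\|h_0\|_s\le1$ all minimizers satisfy*
$$
|\theta-\theta_0|+\|\hat h-h_0\|_n=O_P\{(k/n)^{1/2}+k^{-s/d}\}.
$$
*If $k\log n=o(\sqrt n)$, then the posterior is stable and both halves of the duality hold.*

Suppose first that $s<d/2$. The minimax rate $n^{-s/(2s+d)}$ (Stone, 1982) is then polynomially smaller than $n^{-s/(2d)}$. It is attained by $k\asymp n^{d/(2s+d)}$, so the hypotheses of Theorem 3 can be met. The choice $k\asymp\sqrt n/\log^2n$ restores the duality, with error $n^{-s/(2d)}(\log n)^{2s/d}$. Hence the rate in Theorem 3 is sharp up to a logarithmic factor.

If instead $s>d/2$, then $k\asymp n^{d/(2s+d)}$ gives both the minimax rate and the duality.

## 5 Discussion

### 5.1 Neyman Orthogonality and Cutting Feedback

Orthogonality controls the mean of the score as the nuisance varies. The spread of the plug-in posterior depends on the slope in $\theta$ of the empirical score, at the scale $n^{-1/2}$ and with $\hat h$ frozen. For a smooth score, all $n$ observations contribute to this slope, and consistency protects it. For the median score only about $\sqrt n$ contribute, and an accurate first stage can interpolate more than that number.

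These results do not contradict Sabbagh and Stephens (2026), who assume that the class of scores is Donsker. They show that this assumption cannot be removed for discontinuous scores, and that the posterior half of the duality can be the more demanding one. The obstruction comes from reusing the sample. If a consistent $\hat h$ is fitted on independent data, then Lemma 2 applies conditionally, with $\mathcal H_n=\{\hat h\}$.

### 5.2 Future Work

Logarithmic gaps remain in part 1 of Theorem 1 and in the rate threshold, and minimax-rate fits at $s=d/2$ are not settled. We have not shown that the atom in Theorem 3 has mass tending to one. Section 4 uses Gaussian errors, and it does not cover penalties tuned on the same outcomes.

# Supplementary Material

## S.1 Proof of Proposition 1

Write $m_0$ and $\dot m_0$ for the values at $(\theta_0,h_0)$. By dominated convergence, the oscillation of $m$ over a ball of radius $\delta$ tends to zero in $L^2(P)$ as $\delta\to0$. That of $\dot m$ tends to zero in $L^1(P)$, and $P\dot m_0=M$.

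By the law of large numbers, $P_nm(\theta_0,\hat h)=o_P(1)$. Also, with probability tending to one, $P_n\dot m(\theta,\hat h)\ge M/2$ on a fixed neighbourhood of $\theta_0$. Hence $\hat\theta_n$ is consistent and is an exact root. For $\theta_t=\hat\theta_n+t/\sqrt n$, the same oscillation bounds give
$$
\sqrt n\,P_nm(\theta_t,\hat h)=Mt+o_P(1),\qquad P_n\{m(\theta_t,\hat h)-m_0\}^2=o_P(1).
$$

Write the weights as normalized standard exponential variables $E_i$. By monotonicity, $\hat\theta_{n,BB}\le\theta_t$ if and only if
$$
n^{-1/2}\sum_i(E_i-1)\,m(O_i;\theta_t,\hat h)\ge-\sqrt n\,P_nm(\theta_t,\hat h).
$$
Replacing the score on the left by $m_0$ changes that side by a term whose conditional variance is $o_P(1)$. By Lindeberg's theorem, the conditional probability of the event converges to $\Phi(t/\sqrt\Sigma)$. ∎

## S.2 Proof of Lemma 2

We have $R_i=\theta_0+Z_iU_i-Z_i(\hat h-h_0)(X_i)$. The $Z_iU_i$ are standard normal and independent of the design $(X_i,Z_i)_{i\le n}$. All but $o_P(n)$ of the last terms are smaller than any fixed positive number, so $\hat\theta_n$ is consistent.

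Fix $t>0$. Let $L(\theta,h)$ count the residuals formed with $h$ that lie in $(\theta,\theta+t/\sqrt n]$. Since $\varphi$ is Lipschitz, its mean given the design is
$$
t\sqrt n\,\{\varphi(0)+O(|\theta-\theta_0|+t/\sqrt n+\|h-h_0\|_n)\}.
$$
The unconditional mean has the same form, with $\|h-h_0\|_\infty$ in place of $\|h-h_0\|_n$.

Under condition 1, take $\epsilon n^{-1/2}$-nets of $[\theta_0-1,\theta_0+1]$ and of $\mathcal H_n$. Each count lies between two counts at a net point, whose conditional means differ by at most $C\epsilon\sqrt n$. By Bernstein's inequality, each of these deviates from its conditional mean by more than $\epsilon\sqrt n$ with probability at most $2\exp(-c_{\epsilon,t}\sqrt n)$. A union bound shows that $L$ is within $o_P(\sqrt n)$ of its conditional mean, uniformly in $(\theta,h)$.

Under condition 2, asymptotic equicontinuity gives the same statement for the unconditional mean. This is because the two scores whose difference defines $L$ are at $L^2(P)$ distance $O(n^{-1/4})$.

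Therefore, for fixed $t_1<t_2$,
$$
N(\hat\theta_n+t_2/\sqrt n)-N(\hat\theta_n+t_1/\sqrt n)=\varphi(0)(t_2-t_1)\sqrt n+o_P(\sqrt n).
$$
Since $N(\hat\theta_n-\epsilon/\sqrt n)<n/2\le N(\hat\theta_n)$ for each $\epsilon>0$, it follows that $N(\hat\theta_n)=n/2+o_P(\sqrt n)$. Apply Lemma 1, noting that $2\varphi(0)=\Sigma^{-1/2}$. ∎

## S.3 Proof of Theorem 1

**Part 1.** Put $\mathcal K=\mathcal H-h_0$ and $I_n=I_n(\mathcal K)$.

*The interpolation number is $O_P(\sqrt n)$.* Suppose not. Then there are $\epsilon>0$, $N_j\to\infty$ and $A_j\to\infty$ with $P(I_{N_j}\ge A_j\sqrt{N_j})\ge\epsilon$. Put $\delta_j=1/A_j$ and $n_j=\lceil2N_j/\delta_j\rceil$.

From a sample of size $n_j$, retain observation $i$ with probability $\varphi(U_i/\delta_j)/\varphi(U_i)\le1$. The overall retention probability is $\delta_j$, and the retained pairs have the law of $(X,\delta_jU)$. At least $N_j$ are retained, with probability tending to one. Thus, with probability at least $\epsilon-o(1)$,
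$$
I_{n_j}(\delta_j\mathcal K)\ge A_j\sqrt{N_j}\ge c\sqrt{A_jn_j}.
$$
By convexity $\delta_j\mathcal K\subset\mathcal K$, so this contradicts Lemma 3.

The size of the largest subsample with a hereditary property has variance at most its mean (Boucheron et al., 2013, Section 3.3). Being interpolated by one member of $\mathcal K$ is such a property. Hence $EI_n^2=O(n)$.

*Shattered sets are interpolated.* Suppose that the sets $\{(x,u):u\le k(x)\}$, $k\in\mathcal K$, shatter a subsample $S$. The compact convex set of vectors $\{k(X_i)-U_i\}_{i\in S}$ then meets every closed orthant. It cannot be strictly separated from the origin, so it contains the origin. Thus $|S|\le I_n$. By Sauer's lemma, these sets have at most $(n+1)^{I_n}$ traces on the sample.

*Entropy.* We use Dudley's subsampling argument. Let $\mathcal D(\epsilon)$ be the packing number of the traces in $L^2(P_n)$. Suppose that $\mathcal D(\epsilon)\ge e^{x^2}$ with $x\ge1$, and select $\lceil e^{x^2}\rceil$ separated traces. A random subsample of size $q=\min(n,\lceil4x^2/\epsilon^2\rceil)$ distinguishes all of them with probability at least $1/2$, by a union bound over pairs. That subsample is itself i.i.d. Hence
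$$
P\{\log\mathcal D(\epsilon)\ge x^2\}\le2P\{I_q\log(q+1)\ge x^2\}\le\frac{C\log^2n}{\epsilon^2x^2}.
$$
Integrating in $x$ gives $E\sqrt{\log\mathcal D(\epsilon)}\le C\epsilon^{-1}\log n$.

*Chaining.* Except at no more than $I_n$ indices,
$$
m(O_i;\theta_0,h_0+k)=Z_i\big[1\{U_i\le k(X_i)\}-\tfrac12\big].
$$
The $Z_i$ are independent fair signs. Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) shows that the expectation in the theorem is at most
$$
C+\frac{EI_n}{\sqrt n}+C\int_0^1E\sqrt{\log\mathcal D(\epsilon)}\,d\epsilon .
$$
Use $\log\mathcal D(\epsilon)\le n$ for $\epsilon<n^{-1/2}$, and the preceding bound otherwise. The total is $O(\log^2n)$.

**Part 2.** If $s>d$, then $\log\mathcal C(\epsilon n^{-1/2},\mathcal H)=O(n^{d/(2s)})=o(\sqrt n)$, and Lemma 2 applies.

If $s\le d$, take $K\asymp\sqrt n$ and
$$
\mathcal K_n=\Big\{\sum_{j\le K}x_j\beta_j:\max_j|x_j|\le\kappa n^{-1/2}\Big\}.
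$$
By (4), $h_0+\mathcal K_n$ lies in the Hölder ball when $\kappa$ is a small constant. With probability bounded away from zero, a given cube contains an observation with $\beta_j(X_i)=1$ and $|U_i|\le\kappa n^{-1/2}$. One observation from each such cube can be interpolated simultaneously. The number of such cubes is at most $K$ and has mean at least $cK$. So $I_n(\mathcal K_n)$ is not $o_P(\sqrt n)$, and Lemma 3 excludes stability. ∎

## S.4 Proof of Theorem 2

Let $\tilde\theta_n$ be the estimator that uses $h_0$. Put $\ell=\log n$ and $T_i=\sqrt n(\theta_0+Z_iU_i-\tilde\theta_n)$. Define
$$
\tau(t)=Q^{-1}\{\Phi(t/\sqrt\Sigma)\}\quad(t\ne0),\qquad\tau(0)=0 .
$$
Because zero is a median of $Q$, this map is non-decreasing. Let $\tau_n(t)$ be $\tau(t)$ truncated to $[-\ell,\ell]$ when $|t|\le\ell$, and let $\tau_n(t)=t$ otherwise.

Suppose first that the residuals were exactly $\tilde\theta_n+\tau_n(T_i)/\sqrt n$. The rescaled posterior would then be the image under $\tau_n$ of the rescaled posterior that uses $h_0$. The latter is stable by Lemma 2, and $\tau$ is continuous almost everywhere, so this image converges to $Q$. It remains to realize these residuals approximately.

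Fix $\gamma$ with $1/(2d)<\gamma<1/(2s)$, and put $\rho=n^{-\gamma}$. Let $A=\{i:|U_i|\le5\ell/\sqrt n\}$. Call $i\in A$ isolated if no other index in $A$ has its covariate within maximum-norm distance $\rho$ of $X_i$. The expected number of non-isolated indices in $A$ is $O(\ell^2n\rho^d)=o(\sqrt n)$. With $x_*$ the centre of the unit cube, set
$$
\hat h(x)=h_0(x)+\sum_{i\text{ isolated}}\frac{Z_i\{T_i-\tau_n(T_i)\}}{\sqrt n}\,\beta\Big(x_*+\frac{x-X_i}{\rho}\Big).
$$
The summands have disjoint supports and heights at most $2\ell/\sqrt n$. The Hölder norm of the sum is $O(\ell n^{-1/2}\rho^{-s})=o(1)$. This proves part 1.

Work on the event $|\tilde\theta_n-\theta_0|\le\ell/\sqrt n$, whose probability tends to one. There are three kinds of index.

- Isolated indices receive exactly the desired residual.
- The other indices in $A$ are not moved.
- Indices outside $A$ have $|T_i|>4\ell$, and they move by at most $2\ell$ on this scale.

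No residual crosses $\tilde\theta_n$, and the median residual is not moved. This proves part 2. For $|t|\le\ell$, the count $N(\tilde\theta_n+t/\sqrt n)$ differs from its desired value by at most the number of non-isolated indices in $A$. Lemma 1 now gives part 3. ∎

## S.5 Proof of Lemma 4

Define $V(y)=\inf_v\{|y-v|_1+J_n(v)\}$. This function is finite, convex and $1$-Lipschitz for the $\ell_1$ norm. It therefore has a gradient $\psi(y)\in[-1,1]^n$ almost everywhere. Write $\psi=\psi(Y)$. Since $\theta_0=0$, this vector is a function of $(X,U)$ alone.

For a minimizer $(\theta,v)$ of (3),
$$
|Y-v|_1+J_n(v)\le V(Y)+n|\theta|,\qquad V(Y)\le V(v)+\langle\psi,Y-v\rangle\le J_n(v)+\langle\psi,Y-v\rangle .
$$
Adding these inequalities and using Assumption 2 gives
$$
\sum_i|U_i|\,|\psi_i-\operatorname{sign}U_i|=|U|_1-\langle\psi,U\rangle\le n|\theta|+2n\|\hat h-h_0\|_n=o_P(n).
$$
Hence $|\psi|^2/n\to1$ and $\langle\psi,U\rangle/n\to\mu=\sqrt{2/\pi}$ in probability. By Lindeberg's theorem given $(X,U)$, the pair $n^{-1/2}(\langle Z,\psi\rangle,\langle Z,U\rangle)$ is asymptotically centred normal, with unit variances and covariance $\mu$.

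Replacing $Y$ by $Y-tZ/\sqrt n$ multiplies the density of the data by $\exp(-t\langle Z,U\rangle/\sqrt n-t^2/2)$. Le Cam's third lemma gives
$$
n^{-1/2}\langle Z,\psi(Y-tZ/\sqrt n)\rangle\longrightarrow\mathcal N(-t\mu,1)\quad\text{in law}.
$$
The inner product is minus the derivative, at $t/\sqrt n$, of the convex function $\theta\mapsto V(Y-\theta Z)$, which $\theta^*$ minimizes. If it is negative, then $\theta^*\le t/\sqrt n$. If it is positive, then $\theta^*>t/\sqrt n$. Therefore $P(\sqrt n\,\theta^*\le t)\to\Phi(t\mu)$. ∎

## S.6 Proof of Lemma 5

*The Jacobian of the fit.* Put $\psi_i(y)=\rho_\lambda'\{y_i-f_i(y)\}$. The fit is characterized by $\psi\in\partial J(f)+\lambda f$. For increments between two inputs, monotonicity of $\partial J$ and the form of $\rho_\lambda'$ give
$$
\lambda|\delta f|^2\le\langle\delta\psi,\delta f\rangle,\qquad \lambda|\delta\psi|^2\le\langle\delta\psi,\delta y-\delta f\rangle . \tag{5}
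$$
Adding these shows that $f$ and $\psi$ are Lipschitz, hence differentiable almost everywhere.

Let $I=\{i:|y_i-f_i|\le\lambda\}$. If $j\notin I$, then $\psi_j$ is locally constant, and a small change in $y_j$ preserves the optimality condition. So column $j$ of $\nabla f$ vanishes.

On the set where $i\in I$, the Lipschitz functions $\psi_i$ and $(y_i-f_i)/\lambda$ agree. Their gradients therefore agree almost everywhere on that set. Let $H$ be the $I\times I$ block of $\nabla f$. For $x$ supported on $I$, the first inequality in (5) gives $\langle x-Hx,Hx\rangle\ge0$. Thus
$$
\|H\|_{\mathrm{op}}\le1. \tag{6}
$$

*A Stein equation.* Let
$$
S_0(z,a)=2\Phi(z\wedge a)\{1-\Phi(z\vee a)\}/\varphi(z).
$$
For $z\ne a$, it satisfies
$$
zS_0-\partial_zS_0=\operatorname{sign}(z-a)-\{1-2\Phi(a)\}.
$$
Both $S_0$ and $\partial_zS_0$ are bounded by $2$ in absolute value (Chen et al., 2011, Lemma 2.3). Direct differentiation and monotonicity of the Mills ratio give $|\partial_aS_0|\le2$.

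Average over $a$ by setting $S(z,a)=ES_0(z,a+\lambda T)$, with $T$ uniform on $[-1,1]$. Then $S$ is continuously differentiable, obeys the same bounds, and satisfies
$$
zS-\partial_zS=\rho_\lambda'(z-a)-g(a),\qquad g(a)=1-2E\Phi(a+\lambda T).
$$
On $[-2B,2B]$ we have $g'\le-c$, where $c$ depends only on $B$.

*Integration by parts.* Write $U=Y-f_0$, $\Delta=f(Y)-f_0$ and $\psi=\psi(Y)$, and use primes for the second copy. Condition on $Y'$, and consider the bounded Lipschitz vector field
$$
G_i(U)=(\Delta_i-\Delta_i')\,S(U_i,\Delta_i).
$$
Its derivatives are $\partial_jG_i=p_i1\{i=j\}+q_i\,\partial_j\Delta_i$, where
$$
p_i=(\Delta_i-\Delta_i')\,\partial_zS,\qquad q_i=S+(\Delta_i-\Delta_i')\,\partial_aS .
$$
Both are bounded by $C$. Put $\eta=\langle U,G\rangle-\operatorname{div}G$. The Stein equation gives
$$
\eta=\sum_i(\Delta_i-\Delta_i')\{\psi_i-g(\Delta_i)\}-\sum_{i\in I}q_iH_{ii}. \tag{7}
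$$

For a Lipschitz field of a standard normal vector, the second-order Stein identity states that
$$
E\eta^2=E|G|^2+E\sum_{i,j}\partial_jG_i\,\partial_iG_j
$$
(Bellec and Zhang, 2021). An off-diagonal product vanishes unless both indices lie in $I$. By (6), the double sum is then at most $Cn$. Hence $E\eta^2\le Cn$.

Define $\eta'$ by exchanging the two copies, and add the two versions of (7). By (6),
$$
\eta+\eta'\ge\langle\Delta-\Delta',\psi-\psi'\rangle-\sum_i(\Delta_i-\Delta_i')\{g(\Delta_i)-g(\Delta_i')\}-C\{D(Y)+D(Y')\}.
$$
The inner product is non-negative by (5). The second term, including its minus sign, is at least $c|\Delta-\Delta'|^2$. The lemma follows with $\xi=(\eta+\eta')/c$. ∎

## S.7 Proof of Lemma 6

Condition on $f,f_1,e_j,a_j$. Put $\eta_j=a_j\xi_j$ and $\varepsilon_j=\langle e_j,U\rangle$. Let $\sigma_j$ be the derivative of the log-density of $\eta_j$, evaluated at $\eta_j$. Then $E\sigma_j^2=\pi^2/a_j^2$.

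Let $g_j$ be $\langle e_j,f(Y)-f_1\rangle$ truncated to $[-a_j,a_j]$, and define $g_j'$ from $Y'$ in the same way. Truncation is a contraction, so
$$
|g-\eta|\le|f(Y)-f_0|,\qquad |g-g'|\le|f(Y)-f(Y')|.
$$

Given $Y$, the $\eta_j$ are independent and the $g_j$ are constants. The derivative of the conditional log-density of $\eta_j$ is $\varepsilon_j+\sigma_j$, and this density vanishes at $\pm a_j$. Integration by parts gives
$$
E\{(\varepsilon_j+\sigma_j)(g_j-\eta_j)\mid Y\}=1 .
$$
The conditional variances of these terms have a sum whose expectation is at most
$$
\sum_j4a_j^2(1+\pi^2/a_j^2)\le Cn .
$$
Therefore $\langle\varepsilon+\sigma,g-\eta\rangle=K+O_P(\sqrt n)$.

Next, $|\sigma|=O_P\{K/(b\sqrt n)\}$, so $\langle\sigma,g-\eta\rangle=o_P(K)$. Finally, $\varepsilon$ is independent of $(g',\eta)$ and $|g'-\eta|^2\le Cn$, so $\langle\varepsilon,g'-\eta\rangle=O_P(\sqrt n)$. Combining the three estimates gives
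$$
\langle\varepsilon,g-g'\rangle=K\{1+o_P(1)\}.
$$
Since $|\varepsilon|^2=K\{1+o_P(1)\}$, the Cauchy–Schwarz inequality completes the proof. ∎

## S.8 Proof of Proposition 2

The penalty is strictly convex on a compact convex set. So minimizers exist, and $\hat v$ is unique and bounded by $2$. Since $\|\hat h-h_0\|_\infty\le3$, every minimizer has $|\theta|\le4$ with probability tending to one.

Condition on the design, and let $f_0$ be the vector of values of $h_0$. By Taylor approximation, for large $k$ there is a feasible vector $f^*$, with $\theta=0$, such that $a=|f^*-f_0|\le C\sqrt n\,k^{-s/d}$.

For feasible $f=\theta Z+v$ with $|\theta|\le4$, the excess loss $E(|Y-f|_1-|U|_1)$ lies between $c|f-f_0|^2$ and $|f-f_0|^2$. These vectors lie in a linear space of dimension $O(k)$. Let $\Gamma_\rho$ be the supremum, over such $f$ with $|f-f^*|\le\rho$, of the absolute centred value of $|Y-f|_1-|Y-f^*|_1$. Symmetrization and the contraction inequality give $E\Gamma_\rho\le C\rho\sqrt k$.

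Suppose that a minimizer lies farther than $\rho>a$ from $f^*$. By convexity, some feasible point at distance exactly $\rho$ has objective value no larger than that of $f^*$. The penalty lies in $[0,4]$, so
$$
\Gamma_\rho\ge c(\rho-a)^2-a^2-4 .
$$
Markov's inequality now yields $|\theta Z+\hat v-f_0|=O_P(\sqrt k+a)$.

The projection of $Z$ on the piecewise polynomials has expected squared norm $O(k)=o(n)$. Projecting on the orthogonal complement gives $|\theta|=O_P\{(\sqrt k+a)/\sqrt n\}$. The same bound for $\|\hat h-h_0\|_n$ follows from the triangle inequality.

Lastly, $\log\mathcal C(\epsilon n^{-1/2},\mathcal S_k)=O(k\log n)$. When this is $o(\sqrt n)$, Lemma 2 gives stability and Lemma 4 gives the frequentist limit. ∎
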